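# Optimal Sampling Schedules for Covariance Matrix Estimation from Correlated Gaussian Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Gaussian signal is correlated in time, the shape parameter of its sample covariance matrix depends on when the samples are taken and how they are weighted. We ask which choice is best for a given finite number $m$ of samples. For periodic signals with exponential or hyperbolic secant correlation, we prove that equal spacing with equal weights is exactly optimal among all times and weights. This holds simultaneously for every signal dimension, every covariance matrix and every convex loss. With equal weights, the same conclusion holds for all mixtures of exponential correlations. On a finite window, exact optimality fails, but only by a boundary term. If the correlation is a mixture of exponentials with characteristic times at most $\tau$, then $m+\lceil 2\tau\rceil$ regular samples are at least as good as any $m$ weighted samples taken at the same average rate. The order $\tau$ of this overhead cannot be improved. Explicit examples show that neither convexity nor the Cohn–Kumar condition on the correlation is enough for exact optimality.

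## I. Introduction

Sample covariance matrices in array processing and finance are often formed from observations that are correlated in time. Cui, Zhang and Liu [1] bounded the spectral norm error of this estimator by two norms of a shape matrix, and [2] extended the bound to sub-Gaussian data. The main example of [1] is the Toeplitz matrix $T(\theta)=(\theta^{|i-j|})$ with $\theta=e^{-1/\tau}$. Its experiments also include samples with unequal scale factors.

The matrix $T(\theta)$ arises from a design choice: a signal with correlation $e^{-|t|/\tau}$ is read at equally spaced instants, and all readings get the same weight. Other choices give other shape matrices, and upper bounds cannot rank them. This leads to the following question.

*Can the covariance matrix be estimated more accurately, from the same number of correlated samples, by taking them at irregular times or weighting them unequally?*

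Equal spacing is known to be optimal for several individual criteria. Hájek [3] proved that systematic sampling is optimal for the mean under convex correlation. Cohn and Kumar [4] proved that regular polygons minimize a large class of pair energies, and the mean squared Frobenius error is a pair energy. The closest result is due to Exner [5, Theorem 2.1]. In our terms, he showed that equal spacing minimizes the largest eigenvalue of the exponential correlation matrix on a loop. On a line, the determinant of that matrix is maximized by equal gaps; see [6] and, for a discrete version, [7, Proposition 7]. Other spectral criteria for point sets are studied in [8].

These results do not settle the question, because the spectral norm error depends on all eigenvalues of the shape matrix. This paper compares all partial sums of those eigenvalues, at every finite $m$, and lets the weights vary together with the times.

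Section II formulates the problem. Section III gives the results and examples, and Section IV concludes. The longer proofs are in the appendices.

## II. Problem Formulation

Let $y(t)\in\mathbb R^n$ be a centered Gaussian process with
$$\mathbb E\,y(s)y(t)^T=\rho(s-t)\,\Sigma,\qquad \rho(0)=1 .$$
A *schedule* consists of times $t_1<\dots<t_m$, with $m\ge2$, and weights $w_j>0$ that sum to one. It defines the unbiased estimator
$$\hat\Sigma=\sum_{j=1}^m w_j\,y(t_j)y(t_j)^T .$$
We consider only estimators of this form, which can be computed without knowing $\rho$. The *regular schedule* has $t_j=j$ and $w_j=1/m$.

Let $X$ have independent $\mathcal N(0,\Sigma)$ columns $x_1,\dots,x_m$. Then $\hat\Sigma$ is distributed as the compound Wishart matrix $XBX^T$, where
$$B_{ij}=\sqrt{w_iw_j}\,\rho(t_i-t_j),\qquad \operatorname{tr}B=1 .$$
In this normalization, [1, Corollary 1] reads
$$\mathbb E\|\hat\Sigma-\Sigma\|\le\big(72\sqrt n\,\|B\|_F+282\,n\|B\|\big)\|\Sigma\| .$$
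We compare the errors themselves.

**Definition 1.** A schedule with estimator $\hat\Sigma$ *dominates* one with estimator $\hat\Sigma'$ if $\mathbb E\,\ell(\hat\Sigma)\le\mathbb E\,\ell(\hat\Sigma')$ for every $n$, every $\Sigma$ and every real convex function $\ell$.

Admissible losses include $\|\hat\Sigma-\Sigma\|^p$ for $p\ge1$ and $\exp(s\|\hat\Sigma-\Sigma\|)$ for $s>0$, in any norm.

Let $S_k(B)$ be the sum of the $k$ largest eigenvalues of $B$, with the spectrum padded by zeros when necessary. The next statement is a standard consequence of majorization theory [9].

**Proposition 1.** *A schedule with shape matrix $B$ dominates one with shape matrix $B'$ if and only if $S_k(B)\le S_k(B')$ for all $k$.*

*Proof.* By orthogonal invariance, $XBX^T$ is distributed as $\sum_j\lambda_j(B)x_jx_j^T$. The map $\lambda\mapsto\mathbb E\,\ell(\sum_j\lambda_jx_jx_j^T)$ is convex and symmetric. The inequalities say that $\lambda(B)$ is a convex combination of permutations of $\lambda(B')$, so they imply domination.

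Conversely, take $\Sigma=I_n$ and $\ell=S_k/n$. Then $\ell(XBX^T)=S_k(B^{1/2}(X^TX/n)B^{1/2})$, which tends to $S_k(B)$ in $L^1$ as $n\to\infty$. ∎

## III. Optimal Schedules for Correlated Gaussian Samples

We first treat a closed loop, where there is no boundary and optimality is exact. We then quantify the boundary effect on a finite window.

### A. Sampling on a Loop

Let time run on the circle $\mathbb R/m\mathbb Z$, so that $t_m-t_1<m$. This models a periodic signal or sensors on a ring. The *wrapped version* of a function $\varrho$ is
$$\rho(t)=\sum_{l\in\mathbb Z}\varrho(t+lm)\Big/\sum_{l\in\mathbb Z}\varrho(lm).$$

**Theorem 1.** *Let $\rho$ be the wrapped version of $e^{-\kappa|t|}$ or of $1/\cosh(\kappa t)$, where $\kappa>0$. Then the regular schedule dominates every schedule of $m$ samples on the loop, whatever its times and weights.*

*Proof.* See Appendix A. ∎

**Theorem 2.** *Let $\nu$ be a probability measure on $(0,\infty)$, and let*
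$$\rho(t)=\int\frac{\cosh(\kappa(m/2-t))}{\cosh(\kappa m/2)}\,d\nu(\kappa),\qquad 0\le t\le m .$$
*Then the regular schedule dominates every equally weighted schedule of $m$ samples on the loop. Up to rotation, no other equally weighted schedule has this property.*

*Proof.* See Appendix B. ∎

**Remark 1.** The integrand in Theorem 2 is the wrapped exponential. The theorem therefore covers the wrapped version of every integrable completely monotone correlation. The hyperbolic secant in Theorem 1 lies outside this class, since it describes a signal with analytic sample paths.

**Remark 2 (Relation to earlier work).** By Proposition 1, both theorems say that the regular schedule minimizes $S_k(B)$ for every $k$. Equivalently, it minimizes $\operatorname{tr}f(B)$ for every convex $f$. Exner's inequality [5] is the case of $k=1$, equal weights and exponential correlation. The choice $f(x)=x^2$ gives a pair energy, and $f(x)=-\log x$ gives the determinant.

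### B. Sampling on a Finite Window

Now let time run on the real line, and suppose that
$$\rho(t)=\int e^{-\kappa|t|}\,d\nu(\kappa)\tag{1}$$
for a probability measure $\nu$ on $(0,\infty)$. We fix the average rate by requiring $t_m-t_1\le m-1$. Define
$$q=\tanh\frac\kappa2,\qquad q_m=q+\frac{1-q}{m},\qquad \Phi(s,q)=\frac2\pi\arctan\frac{\tan(\pi s/2)}{q}.$$

**Theorem 3.** *Under (1), every schedule with $t_m-t_1\le m-1$ satisfies*
$$S_k(B)\ge\int\Phi(k/m,\,q_m)\,d\nu(\kappa),\qquad 1\le k<m.\tag{2}$$
*The shape matrix $B_M^{\rm reg}$ of the regular schedule with $M$ samples satisfies*
$$S_k(B_M^{\rm reg})\le\int\Phi(k/M,\,q)\,d\nu(\kappa),\qquad 1\le k<M.\tag{3}$$

*Proof.* See Appendix C. ∎

**Corollary 1.** *Assume (1), and let $\hat\Sigma$ come from any schedule with $t_m-t_1\le m-1$.*

*(a) Suppose $\nu$ is supported on $[1/\tau,\infty)$, and put $\theta=e^{-1/\tau}$. The schedule is dominated by the regular schedule with $M$ samples whenever*
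$$M\ge m+\frac{2\theta}{1-\theta}.$$
*In particular, $M=m+\lceil2\tau\rceil$ suffices.*

*(b) Suppose only that $\sum_{d\in\mathbb Z}\rho(d)<\infty$. Then, in every norm,*
$$\mathbb E\|\hat\Sigma^{\rm reg}_m-\Sigma\|\le C_m\,\mathbb E\|\hat\Sigma-\Sigma\|,\qquad C_m=\frac{\int q^{-1}d\nu}{\int q_m^{-1}d\nu},$$
*and $C_m$ decreases to $1$ as $m\to\infty$.*

*Proof.* (a) On the support of $\nu$ we have $M\ge m-1+1/q$, that is, $m/M\le q/q_m$. For $k<m$, convexity of the tangent gives
$$\tan\frac{\pi k}{2M}\le\frac mM\tan\frac{\pi k}{2m}.$$
Hence $\Phi(k/M,q)\le\Phi(k/m,q_m)$. For $k\ge m$ we have $S_k(B)=1$. Now apply Theorem 3 and Proposition 1.

(b) The measure $q^{-1}d\nu$ has finite mass $\sum_d\rho(d)$, so $C_m\downarrow1$ by monotone convergence. Concavity of the arctangent gives $\Phi(s,q_m)\ge(q/q_m)\Phi(s,q)$. Both $q/q_m$ and $q\Phi(s,q)$ increase with $q$. Chebyshev's integral inequality for the measure $q^{-1}d\nu$ therefore yields
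$$\int\Phi(s,q_m)\,d\nu\ge C_m^{-1}\int\Phi(s,q)\,d\nu .$$
Thus $S_k(B^{\rm reg}_m)\le C_mS_k(B)$ for all $k$.

The function $\lambda\mapsto\mathbb E\|\sum_j\lambda_j(x_jx_j^T-\Sigma)\|$ is symmetric, convex and positively homogeneous. It is nondecreasing in each $\lambda_j\ge0$, because the summands are independent and centered. Such a function preserves weak majorization [9], which proves the claim. ∎

### C. Examples

**Example 1 (The Toeplitz model).** Let $\rho(t)=\theta^{|t|}$. For the values $\theta=1/4,\,1/2,\,3/4$ used in [1], Corollary 1 shows that optimizing all times and weights is worth at most $1$, $2$ and $6$ additional regular samples, respectively. This holds for every $m$ and $n$.

An overhead of order $\tau$ is necessary. The mean squared Frobenius error is
$$\mathbb E\|\hat\Sigma-\Sigma\|_F^2=\|B\|_F^2\big(\|\Sigma\|_F^2+(\operatorname{tr}\Sigma)^2\big).$$
Put $p=(1-\theta^2)/(1+\theta^2)$. Take $t_j=j$ and $w\propto T(\theta^2)^{-1}\mathbf 1\propto(1,1-\theta^2,\dots,1-\theta^2,1)$. Then
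$$\|B\|_F^{-2}=p\Big(m+\frac{2\theta^2}{1-\theta^2}\Big),\qquad \|B_M^{\rm reg}\|_F^{-2}=p\Big(M+\frac{2\theta^2}{1-\theta^4}+o(1)\Big).$$
As $m\to\infty$, domination thus requires $M-m\ge2\theta^4/(1-\theta^4)-o(1)$. For large $\tau$, this lower bound is asymptotic to $\tau/2$.

**Example 2 (Convexity is not enough).** On the loop with $m=4$, take the convex correlation $\rho(t)=|1-t/2|$, $0\le t\le4$. The regular shape matrix annihilates $(1,-1,1,-1)^T$, so it has $S_3=1$. The times $0,\frac12,1,\frac32$ with equal weights give the positive definite matrix $\frac14(1-|i-j|/4)$, which has $S_3<1$. So the regular schedule does not dominate.

**Example 3 (The Cohn–Kumar condition is not enough).** Let $m=4$, rescale the loop to length $2\pi$, and take $\rho$ proportional to
$$(1+\cos t)+\epsilon\,(2+2\cos t)^7 .$$
This function is absolutely monotone in $\cos t$, as required in [4]. Let $t=\pi/4+\delta$. Sample at $\pm t$ with weights proportional to $\cos t$, and at $\pm(t+\pi/2)$ with weights proportional to $\sin t$. For $\delta=0$ this is the regular schedule.

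At $\epsilon=0$ the shape matrix has rank three. Its unit null vector has entries $\pm\sqrt{w_j}$ at $\pm t$ and $\mp\sqrt{w_j}$ at $\pm(t+\pi/2)$. By first-order perturbation, the smallest eigenvalue before normalization is $2\epsilon\sum_{l=2}^7\binom{14}{7+l}g_l^2+O(\epsilon^2)$, where
$$g_l=\frac{\cos t\,\sin lt-\sin t\,\sin(lt+l\pi/2)}{\cos t+\sin t}.$$
Up to $O(\delta^4)$,
$$(g_2^2,\dots,g_7^2)=(1-4\delta^2,\ 8\delta^2,\ 0,\ 8\delta^2,\ 1-36\delta^2,\ 32\delta^2).$$
The sum is therefore $2016+256\delta^2+O(\delta^4)$. Choose a small $\delta\ne0$ and then a small $\epsilon>0$. The resulting schedule has a smaller $S_3$ than the regular one, so Theorem 1 does not extend to this class.

## IV. Conclusion

We have determined when to sample a correlated Gaussian signal, and how to weight the samples, under all convex losses at once. On a loop, the regular schedule is exactly optimal in the settings of Theorems 1 and 2. On a window, other times and weights can gain only a boundary term, whose order we identified.

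Two cases are not settled here. We do not know whether Theorem 2 remains true with arbitrary weights. We also do not know whether equal spacing is optimal for the whole Cohn–Kumar class when the weights must be equal.

## Appendix A: Proof of Theorem 1

We use the following fact, proved in Appendix D. It is a discrete relative of the comparison of logarithmic potentials by Baernstein, Laugesen and Pritsker [10].

**Fact 1.** *Let $s_1\ge\dots\ge s_k>s>s_{k+1}\ge\dots\ge s_N$. Let $d_1,\dots,d_N$ sum to zero, and suppose that their partial sums $H_j$ attain a negative minimum at $j=k$. Then $\sum_jd_j/(s_j-s)<0$.*

Let $\varrho$ be either of the two kernels. We omit the normalizing constant of $\rho$, which does not depend on the schedule. Steps 1–3 adapt the Floquet discriminant of periodic Jacobi matrices [11]. For the hyperbolic secant, Step 2 is a case of the Frobenius determinant structure used in [12].

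**1) Twisting.** Put $k_l=(\varphi+2\pi l)/m$. By Poisson summation, we may define
$$B(\varphi)_{ij}=\sqrt{w_iw_j}\sum_le^{-\mathrm il\varphi}\varrho(t_i-t_j+lm)=\frac{\sqrt{w_iw_j}}m\sum_l\hat\varrho(k_l)\,e^{\mathrm ik_l(t_i-t_j)} .$$
Here $\hat\varrho(k)$ is $2\kappa/(\kappa^2+k^2)$ or $\pi/(\kappa\cosh(\pi k/2\kappa))$, respectively.

For real $\varphi$, the matrix $B(\varphi)$ is positive definite, and $B(0)=B$. The second series continues it meromorphically in $\varphi$. Each pole comes from a single rank-one term, so every minor has at most simple poles. Write
$$D(\alpha,\varphi)=\det(I-\alpha B(\varphi))=\sum_{j=0}^m(-\alpha)^je_j(\varphi).$$
The trace $r(\varphi)=e_1(\varphi)$ is even, $2\pi$-periodic and independent of the schedule.

**2) Dependence on $\varphi$.** *Exponential kernel.* Put $z=e^{-\mathrm i\varphi}$ and $\varepsilon=e^{-\kappa m}$. For $0\le t<m$,
$$\sum_lz^le^{-\kappa|t+lm|}=\frac{e^{-\kappa t}}{1-\varepsilon z}+\frac{\varepsilon e^{\kappa t}}{z-\varepsilon}.$$
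For negative $t$, replace $(t,z)$ by $(-t,1/z)$. It follows that $B(\varphi)$ has strictly triangular limits as $z\to0$ and $z\to\infty$.

Each $e_j$ with $j\ge1$ is thus rational in $z$, vanishes at $0$ and $\infty$, and has at most simple poles at $\varepsilon^{\pm1}$. So it is a constant multiple of $r=(1-\varepsilon^2)/(1+\varepsilon^2-2\varepsilon\cos\varphi)$. Hence $D=1-r(\varphi)P(\alpha)$ for a polynomial $P$. Set
$$G(\alpha)=D(\alpha,0),\qquad g(\varphi)=\frac{r(0)}{r(\varphi)}-1 .$$

*Hyperbolic secant.* The matrix $B(\varphi+2\mathrm i\kappa m)$ is diagonally similar to $-B(\varphi)$. Hence $e_j(\varphi+2\mathrm i\kappa m)=(-1)^je_j(\varphi)$. Moreover, $e_j$ has at most one simple pole modulo the lattice generated by $2\pi$ and $2\mathrm i\kappa m$.

For even $j$, this forces $e_j$ to be constant. For odd $j$, subtracting a multiple of $r$ leaves a bounded entire antiperiodic function, which is zero. Hence $D=P_0(\alpha)-r(\varphi)P_1(\alpha)$ with $P_0$ even and $P_1$ odd. Set
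$$G(\alpha)=\frac{D(\alpha,0)}{D(-\alpha,0)},\qquad g(\varphi)=\frac{r(0)-r(\varphi)}{r(0)+r(\varphi)} .$$
Here $r$ is an even elliptic function of order two with periods $2\pi$ and $4\mathrm i\kappa m$, so it is injective on $[0,\pi]$. Its Fourier coefficients are positive, so it decreases there.

In both cases, $g$ does not depend on the schedule and increases on $[0,\pi]$ from $g(0)=0$. Also $G(0)=1$, and
$$D(\alpha,\varphi)=0\iff G(\alpha)=-g(\varphi).\tag{4}$$

**3) Oscillation.** By (4), $G$ takes the values in $[-g(\pi),0]$ only at positive real points. Near a real point where $G'$ has a simple zero, the real values on one side have nonreal preimages. If the zero of $G'$ is multiple, this happens on both sides.

Therefore $G$ has no critical value in $(-g(\pi),0)$. Likewise, every zero of $G$ is either simple or a double zero at a local maximum.

Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $B$. The zeros of $G$ are the numbers $1/\lambda_j$. Since $G(0)=1$, for every odd $k<m$ we get $\lambda_k>\lambda_{k+1}$, with $G<0$ between the two corresponding zeros. The minimum of $G$ there is a critical value. Hence
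$$|G(1/\lambda)|\ge g(\pi)\quad\text{for some }\lambda\in(\lambda_{k+1},\lambda_k).\tag{5}$$

**4) The regular schedule.** Denote its eigenvalues by $\mu_1\ge\dots\ge\mu_m$ and its function $G$ by $G_0$. Its twisted matrix has eigenvalues $f(k_l)/m$, $0\le l<m$, where $f(\omega)=\sum_d\varrho(d)e^{-\mathrm id\omega}$.

The function $f$ is $r$ with $m=1$, so it is even and decreasing on $[0,\pi]$. Thus $\mu_k=\mu_{k+1}$ for every even $k<m$. Moreover, every $\lambda\in[\mu_m,\mu_1]$ is an eigenvalue for some real $\varphi$. By (4),
$$|G_0(1/\lambda)|\le g(\pi)\quad\text{for all }\lambda\in[\mu_m,\mu_1].\tag{6}$$

**5) Comparison.** Let $H_j=\sum_{i\le j}(\lambda_i-\mu_i)$, so that $H_0=H_m=0$. Suppose $\min_jH_j<0$, and let $k$ be the first minimizer. Then
$$\mu_{k+1}\le\lambda_{k+1}\le\lambda_k<\mu_k ,$$
so $k$ is odd. Take $\lambda$ from (5). For every $j$, the numbers $\lambda_j$ and $\mu_j$ lie on the same side of $\lambda$.

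We have $\log|G(1/\lambda)|=\sum_j\psi(\lambda_j)$, where $\psi(s)$ is $\log(|s-\lambda|/\lambda)$ or $\log(|s-\lambda|/(s+\lambda))$, respectively. The derivative $\psi'(s)$ is $1/(s-\lambda)$ or $2\lambda/(s^2-\lambda^2)$. So $\psi$ is concave on $(0,\lambda)$ and on $(\lambda,\infty)$, and
$$\log\frac{|G(1/\lambda)|}{|G_0(1/\lambda)|}\le\sum_j\psi'(\mu_j)(\lambda_j-\mu_j)<0 .$$
The last inequality is Fact 1, with $(s_j,s)=(\mu_j,\lambda)$ or $(\mu_j^2,\lambda^2)$. This contradicts (5) and (6). Hence all $H_j\ge0$, and Proposition 1 completes the proof. ∎

## Appendix B: Proof of Theorem 2

Mixtures require an inequality that is linear in $\rho$. It comes from the next fact, also proved in Appendix D.

**Fact 2.** *Let $w_j>0$ sum to one and let $\theta_j\in[0,1)$, with indices modulo $m$. Let $a\ge2\sum_j(1-\theta_j)/(1+\theta_j)$. For purely imaginary $\zeta$, put*
$$h_j=(1+\zeta w_j/2)^{-1},\qquad b_j=(1-\zeta w_j/2)h_j .$$
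*Let $Z_j^\pm$ be the unique solution of*
$$Z_j^+=b_jZ_j^-+w_jh_j,\qquad Z_{j+1}^-=\theta_jZ_j^+ ,$$
*and let $V=\sum_jw_jh_j(Z_j^-+w_j/2)$. Then*
$$\operatorname{Re}\Big[(\zeta+a)^2\Big(V-\frac1{\zeta+a}\Big)\Big]\ge0 .$$

**1) Problem reduction.** Let $\omega_k=2\pi k/m$. Let $c_k$ be the Rayleigh quotient of $B$ at the vector $(e^{\mathrm ij\omega_k})_{j=1}^m$, and let $c_k^0$ be its value for the regular schedule. We shall prove that
$$\sum_{|k|\le K}(c_k-c_k^0)\ge0\qquad\text{whenever }2K+1\le m.\tag{7}$$

The $c_k^0$ are the eigenvalues of the regular shape matrix. They are samples of a mixture of Poisson kernels, so they decrease in $|k|$ for $|k|\le m/2$. By Ky Fan's maximum principle, (7) gives $S_j(B)\ge S_j(B^{\rm reg})$ for odd $j$. For even $j<m$ we have $2S_j\ge S_{j-1}+S_{j+1}$, with equality for $B^{\rm reg}$. So (7) implies domination.

Since (7) is linear in $\rho$, it suffices to prove it for the unnormalized kernel $\sum_le^{-\kappa|t+lm|}$.

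**2) A pointwise inequality.** Extend the times by $t_{j+m}=t_j+m$. Put $\theta=e^{-\kappa}$, $\varepsilon=\theta^m$ and
$$\gamma_d=\frac1m\sum_{j=1}^me^{-\kappa(t_{j+d}-t_j)},\qquad p(z)=\sum_{d=1}^{m-1}(\gamma_d-\theta^d)z^d .$$
Since $\gamma_{d+m}=\varepsilon\gamma_d$, we have
$$E(z):=\sum_{d\ge1}(\gamma_d-\theta^d)z^d=\frac{p(z)}{1-\varepsilon z^m}.$$
Also $c_k=\frac1m\sum_{d\in\mathbb Z}\gamma_{|d|}e^{\mathrm id\omega_k}$, and therefore
$$\delta_k:=c_k-c_k^0=\frac{2\operatorname{Re}p(e^{\mathrm i\omega_k})}{m(1-\varepsilon)},\qquad \delta_{-k}=\delta_k,\qquad\sum_{k=0}^{m-1}\delta_k=0 .$$

Apply Fact 2 with $w_j=1/m$, $\theta_j=e^{-\kappa(t_{j+1}-t_j)}$ and $a=2m\tanh(\kappa/2)$. This $a$ is admissible because $\tanh$ is concave on $[0,\infty)$. Writing $z$ for the common value of the $b_j$, we find
$$V=\frac{1+z}{4m}+\frac{(1+z)^2}{4m}\sum_{d\ge1}\gamma_dz^{d-1},\qquad\zeta+a=\frac{4m(1-\theta z)}{(1+z)(1+\theta)} .$$
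Replacing $\gamma_d$ by $\theta^d$ turns $V$ into $1/(\zeta+a)$. Fact 2 thus gives
$$\operatorname{Re}\big[z^{-1}(1-\theta z)^2E(z)\big]\ge0\qquad(|z|=1),\tag{8}$$
where the case $z=-1$ follows by continuity. Taking $z=1$ gives $\delta_0\ge0$. For even $m$, taking $z=-1$ gives $\delta_{m/2}\le0$.

**3) Choice of a frequency.** Suppose $0<\omega_K<\omega_{K+1}<\pi$, and let $z=e^{\mathrm i\omega}$ with $\omega\in(\omega_K,\omega_{K+1})$. Then
$$z^{-1}(1-\theta z)^2E(z)=\frac{(1+\theta^2)\cos\omega-2\theta-\mathrm i(1-\theta^2)\sin\omega}{(1-\varepsilon)\cot(m\omega/2)-\mathrm i(1+\varepsilon)}\cdot\frac{e^{-\mathrm im\omega/2}p(z)}{\sin(m\omega/2)} .$$
On this interval the cotangent runs through all real values, while $\sin\omega$ is positive and bounded away from zero. So the first fraction is a positive real number at some $\omega=\xi$.

For $1\le d<m$, the partial fraction expansion of $z^d/(z^m-1)$ gives
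$$\frac{m\,e^{\mathrm i(d-m/2)\omega}}{\sin(m\omega/2)}=\sum_{k=0}^{m-1}e^{\mathrm id\omega_k}\cot\frac{\omega-\omega_k}2 .$$
Insert this in (8) at $\omega=\xi$, and pair $k$ with $-k$. We obtain
$$0\le\sum_{k=0}^{m-1}\delta_k\cot\frac{\xi-\omega_k}2=\sin\xi\sum_{k=0}^{m-1}\frac{\delta_k}{\cos\omega_k-\cos\xi}.\tag{9}$$

**4) Comparison.** Suppose the sums in (7) have a negative minimum at $K$. The signs found in Step 2 and the identity $\sum_k\delta_k=0$ imply $0<\omega_K<\omega_{K+1}<\pi$. Group the terms of (9) that have equal $\cos\omega_k$, and apply Fact 1 with $s=\cos\xi$. It shows that the right side of (9) is negative. This contradiction proves (7).

Finally, Jensen's inequality gives $\gamma_d\ge\theta^d$, strictly for $d=1$ unless all gaps are equal. Every unequally spaced schedule therefore has $S_1(B)\ge c_0>c_0^0=S_1(B^{\rm reg})$. This proves uniqueness. ∎

## Appendix C: Proof of Theorem 3

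**1) Test vectors adapted to the weights.** Use $h_j$ and $b_j$ from Fact 2, with $\zeta=\mathrm i\eta$, and set
$$u_j(\eta)=\sqrt{w_j}\,h_j\prod_{l<j}b_l .$$
These are the Takenaka–Malmquist functions. We have $|u_j|^2=w_j/(1+\eta^2w_j^2/4)$ and, for $i>j$,
$$u_i\bar u_j=\sqrt{w_iw_j}\,h_ih_j\prod_{j<l<i}b_l .$$
The last expression is analytic for $\operatorname{Re}\zeta\ge0$ and is $O(|\zeta|^{-2})$, so its integral over $\eta$ vanishes. Hence $\frac1{2\pi}\int_{\mathbb R}uu^*d\eta=I$.

Let $\Omega=2m\tan(\pi k/2m)$ and $Q=\frac1{2\pi}\int_{-\Omega}^\Omega uu^*d\eta$. Then $0\preceq Q\preceq I$, and by concavity of the arctangent,
$$\operatorname{tr}Q=\frac2\pi\sum_j\arctan\frac{\Omega w_j}2\le k .$$
Thus $S_k(B)\ge\operatorname{tr}(QB)$. The matrix $Q$ does not depend on $\rho$, so it suffices to bound $\operatorname{tr}(QB)$ for $\rho(t)=e^{-\kappa|t|}$.

**2) Positivity.** Apply Fact 2 with $\theta_j=e^{-\kappa(t_{j+1}-t_j)}$ for $j<m$ and with $\theta_m=0$. Since $\tanh$ is concave and increasing on $[0,\infty)$, the value $a=2(1+(m-1)q)=2mq_m$ is admissible. Solving the recursion gives
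$$V(\zeta)=\frac12\sum_jw_j^2h_j+\sum_{i>j}w_iw_je^{-\kappa(t_i-t_j)}h_ih_j\prod_{j<l<i}b_l ,$$
so $u^*Bu=2\operatorname{Re}V(\mathrm i\eta)$.

The function $V$ is rational, has only negative real poles, and equals $1/\zeta+O(\zeta^{-2})$ at infinity. Therefore
$$R(\zeta)=(\zeta+a)^2\Big(V(\zeta)-\frac1{\zeta+a}\Big)$$
is bounded and analytic on the closed right half-plane. By Fact 2 and the maximum principle, $\operatorname{Re}R\ge0$ there.

**3) Integration along a chord.** We use the device behind the Noshiro–Warschawski theorem [13]. The map $\phi=1/(\zeta+a)$ sends the right half-plane onto a disc. Since $d\phi=-d\zeta/(\zeta+a)^2$,
$$\int_{-\Omega}^\Omega\Big(V(\mathrm i\eta)-\frac1{\mathrm i\eta+a}\Big)d\eta=\mathrm i\int_{1/(a-\mathrm i\Omega)}^{1/(a+\mathrm i\Omega)}R\,d\phi .$$
The endpoints are complex conjugates, so we may integrate downward along the vertical chord that joins them. On this chord $\mathrm i\,d\phi$ is arc length, so the right side has nonnegative real part. Consequently,
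$$\operatorname{tr}(QB)\ge\frac1\pi\int_{-\Omega}^\Omega\frac{a\,d\eta}{a^2+\eta^2}=\frac2\pi\arctan\frac\Omega a=\Phi(k/m,q_m).$$
Integrating with respect to $\nu$ proves (2).

**4) The regular schedule.** Let $P_\kappa(\omega)=\sum_de^{-\kappa|d|}e^{\mathrm id\omega}$ be the Poisson kernel. Let $\Pi$ be an orthogonal projection of rank $k$. Put $v_\omega=(e^{\mathrm ij\omega})_{j=1}^M$ and $\chi(\omega)=v_\omega^*\Pi v_\omega/M$. Then $0\le\chi\le1$ and $\frac1{2\pi}\int_{-\pi}^\pi\chi\,d\omega=k/M$. Since $P_\kappa$ decreases in $|\omega|$,
$$\operatorname{tr}(\Pi B^{\rm reg}_M)=\iint_{-\pi}^{\pi}P_\kappa\,\chi\,\frac{d\omega}{2\pi}\,d\nu\le\iint_{-\pi k/M}^{\pi k/M}P_\kappa\,\frac{d\omega}{2\pi}\,d\nu=\int\Phi(k/M,q)\,d\nu .$$
Maximizing over $\Pi$ proves (3). ∎

## Appendix D: Proof of Facts

### A. Proof of Fact 1

Let $f_j=1/(s_j-s)$. Then $f_j\le f_{j+1}$ for $j\ne k$, and $f_1>0>f_N$. Hence $(H_j-H_k)(f_j-f_{j+1})\le0$ for every $j<N$. Summation by parts gives
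$$\sum_jd_jf_j=\sum_{j<N}H_j(f_j-f_{j+1})\le H_k(f_1-f_N)<0 .\qquad∎$$

### B. Proof of Fact 2

The solution exists and is unique because $|\prod_jb_j\theta_j|<1$. Put $M_j=(Z_j^++Z_j^-)/2=h_j(Z_j^-+w_j/2)$. Then
$$V=\sum_jw_jM_j,\qquad Z_j^+-Z_j^-=w_j(1-\zeta M_j).$$
As $\zeta$ is imaginary, it follows that $|Z_j^+|^2-|Z_j^-|^2=2w_j\operatorname{Re}M_j$. Summing around the cycle gives
$$\sum_j(1-\theta_j)Z_j^+=1-\zeta V,\qquad\sum_j(1-\theta_j^2)|Z_j^+|^2=2\operatorname{Re}V .$$
By the Cauchy–Schwarz inequality,
$$|1-\zeta V|^2\le2\operatorname{Re}V\sum_j\frac{1-\theta_j}{1+\theta_j}\le a\operatorname{Re}V .$$
Finally, put $U=(\zeta+a)V-1$. Then $V=(1+U)/(\zeta+a)$ and $1-\zeta V=(a-\zeta U)/(\zeta+a)$, so
$$0\le|\zeta+a|^2\big(a\operatorname{Re}V-|1-\zeta V|^2\big)=a\operatorname{Re}[(\zeta+a)U]-|\zeta U|^2 .$$
Thus $\operatorname{Re}[(\zeta+a)U]\ge0$, which is the claim. ∎
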